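# A One-Step Analysis of Online Learning with Adversarial Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Quanrud and Khashabi [1] that `online-gradient-descent` has regret $O(\sqrt{D})$ when an adversary delays its feedback by a total of $D$ rounds. We add two terms to the squared distance in Zinkevich's analysis [2] and complete a square. The resulting inequality involves only two consecutive rounds, and its sum is the regret bound. Gradients are never reordered or followed from creation to delivery. The proof applies to the original algorithm, with any step size and any delays, and gives exactly the classical bound when feedback is immediate.

## 1 Introduction

A player and an adversary meet for $T$ rounds. In round $t$, the player names a point $x_t$ in a convex set $K$, the adversary names a convex function $f_t$, and the player pays $f_t(x_t)$. The player's *regret* against a point $y \in K$ is $\sum_{t=1}^T (f_t(x_t) - f_t(y))$. Zinkevich [2] showed that gradient descent keeps the regret to $O(\sqrt T)$. His proof is a few lines long: a round with large regret brings the player closer to $y$, and the squared distance to $y$ cannot fall below zero.

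Now let the adversary hold on to each gradient for a while. A bad round no longer moves the player at once, and by the time its gradient arrives, other gradients may have carried the player elsewhere. Quanrud and Khashabi [1, Theorem 2.1] proved that the regret is nonetheless $O(\sqrt D)$, where $D$ is the total delay. They split each batch of arriving gradients into single steps, bound how far the player drifts while each gradient is withheld, and total the drifts by a two-case charging argument over pairs of rounds.

One line of later work streamlines this plan by listing the gradients in order of arrival. Joulani *et al.* [3] do so in a black-box reduction, Wan *et al.* [4] analyze gradient descent in this order, and Ryabchenko *et al.* [5] give a unified treatment in a continuous-time model. These proofs combine a permutation of the rounds, an undelayed regret bound, a drift bound over many steps, and a count relating the permuted delays to $D$. For gradient descent, they also project after every gradient, whereas the algorithm of [1] projects once per batch and can play different points.

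Another line, closer to ours, keeps the batches whole. Flaspohler *et al.* [6] treat delay as optimistic learning whose hint is minus the sum of the missing gradients, and prove a refined optimistic regret bound with a Huber penalty. Qiu *et al.* [7, Lemma 5.1] reduce delay to a movement cost proportional to the number of missing gradients. Each route to the theorem needs a reduction, a regret bound for the new problem, and an estimate of the resulting sums in terms of $D$. Our proof tracks the same two quantities as these works, the sum and the number of missing gradients. It is also indebted to the *virtual iterates* of asynchronous optimization [8, 9] (see Remark 2.3).

We use the model of [1]. Round $s$ has an integer delay $d_s \ge 1$, and its feedback first becomes usable in round $s + d_s$. Thus $\mathcal F_t = \{s : s + d_s = t+1\}$ indexes the feedback arriving at the end of round $t$. We write $D = \sum_{s=1}^T d_s$, so that immediate feedback means $D = T$. The *backlog* at round $t$ is the set
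$$\mathcal P_t = \{s : s < t < s + d_s\}$$
of earlier rounds whose feedback is still missing, and $m_t = |\mathcal P_t|$ is its size. Round $s$ belongs to at most $d_s - 1$ backlogs, so
$$\sum_{t=1}^T m_t \le D - T. \tag{1}$$

In this paper, we show that one potential function replaces the reductions, the reordering, and the multi-step drift bounds. The proof uses only convexity, Cauchy–Schwarz, the fact that projection does not increase distances to points of $K$, and equation (1).

**Paper organization** Section 2 contains the whole proof of the main theorem. For completeness, Section 3 proves the companion bound of [1] for `follow-the-perturbed-leader`, by standard means. Section 4 concludes, and the appendix carries the potential over to `online-mirror-descent`.

## 2 Gradient descent with a backlog

**Convex losses** Let $K \subseteq \mathbb R^n$ be closed and convex, let $\|\cdot\|$ be the Euclidean norm, and let $\pi_K(z)$ be the point of $K$ nearest to $z$. We write $g_t$ for the gradient of $f_t$ at $x_t$. Any subgradient will do, since all we need is that
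$$f_t(x_t) - f_t(y) \le g_t \cdot (x_t - y) \qquad \text{for all } y \in K. \tag{2}$$

**The delayed algorithm** As in [1], `online-gradient-descent` starts at any $x_1 \in K$, adds up the gradients that arrive in a round, and projects once:
$$x_{t+1} = \pi_K\Big(x_t - \eta \sum_{s \in \mathcal F_t} g_s\Big).$$

**Theorem 2.1.** *Let $K$ be a closed convex set, let $f_1, \dots, f_T$ be convex functions on $K$ with $\|g_t\| \le L$ for all $t$, and let $\eta > 0$. For any delays and any $y \in K$,* `online-gradient-descent` *satisfies*
$$\sum_{t=1}^T \big(f_t(x_t) - f_t(y)\big) \le \frac{\|x_1 - y\|^2}{2\eta} + \eta L^2 \Big(D - \frac T2\Big).$$

If $K$ has diameter 1, this gives the bound $O(1/\eta + \eta L^2(T+D))$ of [1, Theorem 2.1], whose proof has $2D + T/2$ in place of $D - T/2$. The step size $\eta = 1/(L\sqrt{2D - T})$ then gives regret at most $L\sqrt{2D-T}$, which is the usual $L\sqrt T$ when $D = T$.

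The theorem holds for every realized sequence of losses and delays, so the adversary may be adaptive. Feedback need not arrive before the game ends. Capping $d_s$ at $T - s + 1$ changes none of $x_1, \dots, x_T$, so the bound also holds with the capped delays.

We first recall the standard fact about projections that the undelayed analysis also uses.

**Lemma 2.2.** *For all $z \in \mathbb R^n$ and $w \in K$, we have $\|\pi_K(z) - w\| \le \|z - w\|$.*

*Proof.* Let $z' = \pi_K(z)$. Moving from $z'$ toward $w$ stays in $K$ and so cannot bring us closer to $z$. Hence $(z - z') \cdot (z' - w) \ge 0$, and $\|z - w\|^2 \ge \|z - z'\|^2 + \|z' - w\|^2$. ∎

*Proof of Theorem 2.1.* Translate so that $y = 0$. Let $p_t = \sum_{s \in \mathcal P_t} g_s$ be the sum of the $m_t$ missing gradients, and define
$$\Phi_t = \|x_t\|^2 - 2\eta\, p_t \cdot x_t + \eta^2 L^2 m_t^2 .$$
Then $\Phi_1 = \|x_1\|^2$. Since $\|p_t\| \le L m_t$, we always have $\Phi_t \ge \|x_t - \eta p_t\|^2 \ge 0$.

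Fix a round $t$, and suppose that $k$ gradients with sum $h$ arrive at its end. The backlog gains $g_t$ and then loses the arrivals, so
$$h + p_{t+1} = p_t + g_t \qquad\text{and}\qquad k + m_{t+1} = m_t + 1. \tag{3}$$
Lemma 2.2, with $w = 0$ and with $w = x_t$, gives $\|x_{t+1}\| \le \|x_t - \eta h\|$ and $\|x_{t+1} - x_t\| \le \eta\|h\|$. As $\|h\| \le Lk$ and $\|p_{t+1}\| \le L m_{t+1}$, these imply, respectively,
$$\begin{aligned}
\|x_{t+1}\|^2 &\le \|x_t\|^2 - 2\eta\, h \cdot x_t + \eta^2 L^2 k^2, \\
-2\eta\, p_{t+1} \cdot x_{t+1} &\le -2\eta\, p_{t+1} \cdot x_t + 2\eta^2 L^2 k\, m_{t+1}.
\end{aligned}$$
Add the two lines, and add $\eta^2L^2m_{t+1}^2$ to both sides to complete the square. By (3),
$$\begin{aligned}
\Phi_{t+1} &\le \|x_t\|^2 - 2\eta\,(h + p_{t+1}) \cdot x_t + \eta^2L^2 (k + m_{t+1})^2 \\
&= \Phi_t - 2\eta\, g_t \cdot x_t + \eta^2 L^2 (2m_t + 1).
\end{aligned}$$
Summing over $t$, and using $\Phi_{T+1} \ge 0$ and (1), we get
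$$2\eta \sum_{t=1}^T g_t \cdot x_t \le \|x_1\|^2 + \eta^2L^2(2D - T).$$
By (2), the left side is at least $2\eta$ times the regret. ∎

*Remark* 2.3. The potential can be written as
$$\Phi_t = \|x_t - \eta p_t - y\|^2 + \eta^2\big(L^2m_t^2 - \|p_t\|^2\big).$$
The point $x_t - \eta p_t$ is a virtual iterate as in [8, 9]. Without constraints, it moves by exactly $-\eta g_t$ in round $t$. With constraints, projecting the real iterate can push the virtual one away from $y$. The second term, which is the slack in the bound $\|p_t\| \le Lm_t$, pays for this. The Huber penalty of [6] plays a similar role, and our constant can also be extracted from [6, Theorem 4]. Our contribution is the direct argument.

*Remark* 2.4. The inequality of Theorem 2.1 is attained for every $\eta$ and every sequence of delays with $d_s \le T - s + 1$. Take $K = [0, \eta LT]$, $x_1 = \eta LT$, $y = 0$, and $f_t(x) = Lx$. Before round $t$, exactly $t - 1 - m_t$ gradients have arrived, so $x_t = \eta L(T - t + 1 + m_t)$. Equation (1) is an equality for these delays, and the regret is
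$$\eta L^2\Big(\frac{T(T+1)}{2} + D - T\Big) = \frac{x_1^2}{2\eta} + \eta L^2\Big(D - \frac T2\Big).$$

## 3 Keeping the perturbed leader waiting

**Linear losses** Now let $K \subseteq \mathbb R^n$ be compact but possibly not convex, and let $f_t(x) = c_t \cdot x$. Let $M(v)$ be a minimizer of $v \cdot x$ over $K$, with ties broken lexicographically.

**The delayed leader** Let $v_t$ be the sum of the cost vectors received before round $t$. The algorithm `follow-the-perturbed-leader` [10] draws a fresh $c_0$ uniformly from $Q = [0, 1/\epsilon]^n$ and plays $x_t = M(v_t + c_0)$. It depends only on the sum of its feedback, so the backlog can be handled directly. The proof below condenses the arguments of [10] and [1], and we claim no new idea in it.

**Theorem 3.1.** *Let $K$ have $L_1$-diameter at most 1, let $c_1, \dots, c_T$ satisfy $\|c_t\|_1 \le 1$, and let $\epsilon > 0$. For any sequence of delays and any $y \in K$,* `follow-the-perturbed-leader` *satisfies*
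$$\sum_{t=1}^T \mathbf E[c_t \cdot x_t] \le \sum_{t=1}^T c_t \cdot y + \frac1\epsilon + \epsilon D.$$

This is [1, Theorem 3.1] with explicit constants. Taking $\epsilon = 1/\sqrt D$ gives expected regret at most $2\sqrt D$.

*Proof.* Let $X(v) = \mathbf E[M(v + c_0)]$, let $V(v) = \mathbf E[\min_{x \in K} (v + c_0) \cdot x]$, and let $u_t = c_1 + \dots + c_t$, with $u_0 = 0$. Using $M(u_t + c_0)$ as a candidate in the minimum defining $V(u_{t-1})$ gives $c_t \cdot X(u_t) \le V(u_t) - V(u_{t-1})$. Therefore
$$\sum_{t=1}^T c_t \cdot X(u_t) \le V(u_T) - V(0) \le u_T \cdot y + \mathbf E[c_0 \cdot (y - M(c_0))] \le u_T \cdot y + \frac1\epsilon. \tag{4}$$

By a union bound over coordinates, at most an $\epsilon\|u - v\|_1$ fraction of the cube $v + Q$ lies outside $u + Q$. The common part of the cubes cancels in $X(v) - X(u)$, and $K$ has diameter at most 1, so $\|X(v) - X(u)\|_1 \le \epsilon\|u - v\|_1$. Since $u_t - v_t$ is a sum of $m_t + 1$ cost vectors,
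$$\mathbf E[c_t \cdot x_t] = c_t \cdot X(v_t) \le c_t \cdot X(u_t) + \epsilon(m_t + 1).$$
Sum over $t$ and apply (4) and (1). ∎

## 4 Conclusion

The $O(\sqrt D)$ bound for delayed gradient descent has a proof of the same form as the undelayed bound: one nonnegative potential and one inequality per round. Delivering a batch never increases the potential, whatever the size of the batch or the age of its gradients. The only charge is made when a gradient is created. It equals $\eta L^2(m_t + \frac12)$ in units of regret, and these charges total at most $\eta L^2(D - T/2)$.

## References

[1] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *Adv. Neural Info. Proc. Sys. 28* (NIPS), 2015.

[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. 20th Int. Conf. Mach. Learning* (ICML), pages 928–936, 2003.

[3] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *Proc. 30th AAAI Conf. Artif. Intell.*, 2016.

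[4] Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang. Non-stationary delayed online convex optimization: From full-information to bandit setting. arXiv:2305.12131. Preliminary version in ICML, 2024.

[5] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[6] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. In *Proc. 38th Int. Conf. Mach. Learning* (ICML), 2021.

[7] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

[8] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4), 2017.

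[9] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In *Adv. Neural Info. Proc. Sys. 35* (NeurIPS), 2022.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Sys. Sci.*, 71:291–307, 2005.

## A Mirror descent with a backlog

**Other norms** Let $\|\cdot\|$ now be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_\star$. Let $\varphi$ be a closed function with domain $K$ that is strongly convex with modulus $\sigma$. The delayed `online-mirror-descent` of [1] is
$$\theta_1 = 0, \qquad x_t = \arg\max_{x \in K}\{\theta_t \cdot x - \varphi(x)\}, \qquad \theta_{t+1} = \theta_t - \eta \sum_{s \in \mathcal F_t} g_s.$$
Since $\theta_t$ is a subgradient of $\varphi$ at $x_t$, strong convexity bounds the Bregman divergence from below:
$$B_t(z) := \varphi(z) - \varphi(x_t) - \theta_t \cdot (z - x_t) \ge \frac\sigma2 \|z - x_t\|^2. \tag{5}$$
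Putting $B_t(y)$ in place of half the squared distance recovers [1, Theorem A.5].

**Theorem A.1.** *Let $f_1, \dots, f_T$ be convex with $\|g_t\|_\star \le L$ for all $t$, and let $\eta > 0$. For any delays and any $y \in K$,* `online-mirror-descent` *satisfies*
$$\sum_{t=1}^T \big(f_t(x_t) - f_t(y)\big) \le \frac{\varphi(y) - \varphi(x_1)}{\eta} + \frac{\eta L^2}{\sigma}\Big(D - \frac T2\Big).$$

*Proof.* Keep the notation $p_t$, $h$, $k$ of Section 2, and let
$$\Psi_t = B_t(y) - \eta\, p_t \cdot (x_t - y) + \frac{\eta^2L^2}{2\sigma} m_t^2.$$
Then $\Psi_1 = \varphi(y) - \varphi(x_1)$, and (5) gives $\Psi_t \ge (\sigma\|x_t - y\| - \eta L m_t)^2/(2\sigma) \ge 0$. Expanding the definitions shows that for all $z \in K$,
$$B_{t+1}(z) = B_t(z) - B_t(x_{t+1}) - \eta\, h \cdot (x_{t+1} - z).$$
Let $\delta = \|x_{t+1} - x_t\|$. Taking $z = x_t$ and applying (5) twice gives $\sigma\delta^2 \le \eta Lk\delta$, so $\delta \le \eta Lk/\sigma$. Hence
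$$-\eta\, p_{t+1} \cdot (x_{t+1} - y) \le -\eta\, p_{t+1} \cdot (x_t - y) + \frac{\eta^2L^2}{\sigma} k\, m_{t+1}.$$
Taking $z = y$ instead, and using (5) and $\eta Lk\delta - \sigma\delta^2/2 \le \eta^2L^2k^2/(2\sigma)$, gives
$$B_{t+1}(y) \le B_t(y) - \eta\, h \cdot (x_t - y) + \frac{\eta^2L^2}{2\sigma}k^2.$$
Add these two inequalities, add $\eta^2L^2m_{t+1}^2/(2\sigma)$ to both sides, and apply (3):
$$\Psi_{t+1} \le \Psi_t - \eta\, g_t \cdot (x_t - y) + \frac{\eta^2L^2}{2\sigma}(2m_t + 1).$$
Summing over $t$ and using $\Psi_{T+1} \ge 0$, (1), and (2) proves the theorem. ∎
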